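# Covering semidefinite programs with distance constraints in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a nearly linear time approximation scheme for a class of semidefinite programs that mixes covering and packing constraints. The covering constraints are given by arbitrary positive semidefinite matrices in factored form, and each packing constraint bounds the distance between two of the vectors. Our randomized algorithm returns feasible primal and dual solutions whose values differ by a factor of at most $1+\epsilon$. Its running time is the input size times $\epsilon^{-5}$, up to factors polylogarithmic in the dimensions, in $1/\epsilon$, and in the ratio between the largest and smallest distance bounds. In particular, a Euclidean embedding of an $n$-point metric with distortion within $1+\epsilon$ of optimal can be found in $\tilde O(n^2\epsilon^{-5})$ time. We also obtain nearly linear time algorithms for distance geometry with interval constraints, maximum variance unfolding, fastest mixing Markov processes, and the relaxation of multicast beamforming with per-antenna power limits.

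## 1 Introduction

Many semidefinite programs (SDPs) ask for vectors that are well spread while certain pairs of them stay close. The best known example is the program of Linial, London and Rabinovich [12] for embedding a metric into Euclidean space with least distortion. Others arise in sensor network localization [4], manifold learning [22], the design of rapidly mixing Markov processes [21], and wireless multicasting [19]. The spreading requirements are *cover constraints* $\langle A,X\rangle\ge1$ with $A\succeq0$. The closeness requirements are packing constraints.

Interior point methods solve these programs to high accuracy, but far from linear time. The embedding program has $\Theta(n^2)$ constraints, and the solver of Song and Zhang [20] takes $n^{9/2+o(1)}$ time on it.

First order methods have cheaper iterations, but the number of iterations usually depends polynomially on a *width* determined by the numbers in the input. Arora, Hazan and Kale [2] solve the embedding program in $\tilde O(n^3)$ time multiplied by a polynomial in $1/\epsilon$ and in the reciprocal of the smallest normalized distance. Iyengar, Phillips and Stein [5], whose paper is our starting point, define covering SDPs over a trace-bounded set and compute feasible solutions with relative error $\epsilon$. Their dependence on $\epsilon$ is essentially $\epsilon^{-1}$, but their bound grows with the trace bound, the norms of the constraints, and the reciprocal of a margin of feasibility. Recently, Ovsiankin [14, Theorem 5.2 and Section 5.4] gave an algorithm for systems of upper and lower distance bounds. He uses it to compute embeddings with $E$ constrained pairs in $\tilde O(En)$ time at constant accuracy, which is cubic when all pairs are constrained.

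Width-independent algorithms are known when one side of the program is simple. Positive SDP solvers [6, 15, 1, 8] handle many cover constraints against a single packing constraint. Solvers for the MAXCUT relaxation [9, 3, 10] handle diagonal constraints against a single objective. No width-independent algorithm is known for general mixed packing and covering SDPs; see the discussion in [7].

### 1.1 New results

We define *covering SDPs with distance constraints* and solve them in nearly linear time (Theorem 1). There may be many constraints of each kind. The running time does not depend on the entries of the covering matrices, and it depends only polylogarithmically on the distance bounds. Table 1 lists four applications.

| Problem | This paper | Previous work |
|---|---|---|
| Least-distortion embedding of $n$ points | $\tilde O(n^2\epsilon^{-5})$ | $\tilde O(n^3)\,\mathrm{poly}(U/\epsilon)$ [2]; $\tilde O(n^{9/2+o(1)})$ [20] |
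| Distance geometry with $E$ bounds | $\tilde O(E\epsilon^{-5})$ | $\tilde O(En)$ for constant $\epsilon$ [14] |
| Maximum variance unfolding and fastest mixing, $E$ edges | $\tilde O(E\epsilon^{-5})$ | general SDP solvers |
| Per-antenna beamforming, $n$ antennas, $m$ receivers | $\tilde O(nm\epsilon^{-5})$ | general SDP solvers |

**Table 1.** Running time comparison. $U$ is the ratio between the largest and smallest upper bounds on distances.

For fixed $\epsilon$, each of our bounds is within polylogarithmic factors of the input size. The proof has three ingredients.

- **A change of variables.** We express the vectors through normalized differences between cluster centers at all scales. Bounding the new vectors by $1$ then enforces every distance constraint up to a polylogarithmic factor. This construction is borrowed from preconditioners for transshipment [18, 17], with the random clustering of [13].
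- **A shift.** Iyengar, Phillips and Stein [5] turn triangle inequalities into cover constraints by adding a multiple of the identity. Such a shift generally loses a polynomial factor in accuracy. In the new variables, a diagonal shift turns each distance constraint into a cover constraint at only a polylogarithmic loss.
- **A width-independent algorithm for covering SDPs with diagonal constraints** (Theorem 2). We use a Schatten norm potential, as Jambulapati, Li and Tian [8] do for packing SDPs, but we scale the constraint matrix on both sides. The new difficulty is that every diagonal entry must be kept bounded, while scaling one row can increase the other diagonal entries. A balancing procedure with slowly rising thresholds overcomes this.

The cost is a dependence on $\epsilon$ that is worse than that of [5]. We do not know whether the exponent $5$ can be substantially reduced, or whether the result extends to packing constraints that bound sums of squared distances.

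## 2 Preliminaries

We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$ and $x^+=\max\{x,0\}$. We set $\ln^+x=\ln\max\{x,1\}$, and $\|\cdot\|_{(q)}$ denotes the Schatten $q$-norm. Real arithmetic, elementary functions, and Gaussian or exponential samples have unit cost. The notation $\tilde O$ hides factors polynomial in $\log(nmU/\epsilon)$, with $n,m,U$ as in Section 3. "With high probability" means that the failure probability is an arbitrarily small inverse polynomial in the dimensions.

Besides Hölder's inequality for Schatten norms, we use two standard facts.

**Fact 1 (Lieb–Thirring [11]).** *If $M,D\succeq0$ and $p$ is a positive integer, then $\mathrm{Tr}\,(DMD)^p\le\mathrm{Tr}(D^pM^pD^p)$.*

A *sketch* of $Z\succeq0$ is a matrix $V$ whose $k$ columns are independent Gaussian vectors with mean $0$ and covariance $Z/k$.

**Fact 2 ([16]).** *If $A\succeq0$ and $0<\sigma<1$, then $|\langle A,VV^\top\rangle-\langle A,Z\rangle|\le\sigma\langle A,Z\rangle$ except with probability $2e^{-k\sigma^2/8}$.*

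## 3 The covering SDP with distance constraints

Let $\mathcal G$ be a connected simple graph on the vertices $\{0,1,\dots,n\}$, with $E$ edges and lengths $1\le\rho_e\le U$. We regard an $n\times n$ matrix $X\succeq0$ as the Gram matrix of vectors $x_1,\dots,x_n$, and we put $x_0=0$. Let $K_{uv}$ be the Laplacian of the single edge $uv$ with row and column $0$ deleted, so that $\langle K_{uv},X\rangle=\|x_u-x_v\|^2$.

Given nonzero matrices $A_1,\dots,A_m\succeq0$, the *covering SDP with distance constraints* is

$$
\begin{array}{rll}
\nu^*=\min&\nu\\
\text{subject to}&\langle A_i,X\rangle\ge1,&i=1,\dots,m,\\
&\langle K_e,X\rangle\le\nu\rho_e^2,&e\text{ an edge of }\mathcal G,\\
&X\succeq0.
\end{array}\tag{1}
$$

With $A(z)=\sum_iz_iA_i$, its dual is

$$
\max\Big\{\sum_iz_i\ :\ A(z)\preceq\sum_ew_eK_e,\quad\sum_e\rho_e^2w_e\le1,\quad z,w\ge0\Big\}.\tag{2}
$$

Any pair of feasible solutions satisfies $\sum_iz_i\le\langle A(z),X\rangle\le\sum_ew_e\langle K_e,X\rangle\le\nu$.

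We assume that the covering matrices are given as $A_i=Q_iQ_i^\top$. Let $Q=[Q_1\ \cdots\ Q_m]$, and let $T_Q$ bound the dimensions of $Q$ and the time to multiply a vector by $Q$ or $Q^\top$. If $Q$ is given explicitly, $T_Q$ is linear in its size.

**Theorem 1.** *For $0<\epsilon<1$, there is a randomized algorithm that runs in $\tilde O((E+T_Q)\epsilon^{-5})$ time and, with high probability, returns*

- *a feasible solution $(\nu,VV^\top)$ of (1), where $V$ has $O(\epsilon^{-2}\log(n+m))$ columns, and*
- *a feasible solution $(z,w)$ of (2),*

*such that $\nu\le(1+\epsilon)\sum_iz_i$.*

The proof is completed in Section 4.5. We first give the applications. All of them hold with high probability.

### 3.1 Least-distortion embedding

Let $d$ be a finite metric whose nonzero distances lie in $[1,U]$. Its Euclidean distortion $c_2(d)$ is the least $D$ for which there are vectors with $d(u,v)\le\|x_u-x_v\|\le D\,d(u,v)$ for all $u,v$. Take $\mathcal G$ to be complete, with $\rho_{uv}=d(u,v)$, and use the covering matrices $K_{uv}/d(u,v)^2$. Then $\nu^*=c_2(d)^2$ and $T_Q=O(n^2)$.

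**Corollary 1.** *Given an $n$-point metric $d$, an embedding into $\mathbb R^{O(\epsilon^{-2}\log n)}$ with distortion at most $(1+\epsilon)c_2(d)$ can be found in $\tilde O(n^2\epsilon^{-5})$ time. The algorithm has parallel depth $\tilde O(\epsilon^{-4})$.*

The depth bound is explained at the end of Section 4.5.

### 3.2 Distance geometry

Suppose we are given upper bounds $\|x_u-x_v\|\le\rho_{uv}$ on the edges of a connected graph, and lower bounds $\|x_u-x_v\|\ge l_{uv}>0$ on any nonempty set of pairs. Use the covering matrices $K_{uv}/l_{uv}^2$. If the returned dual value exceeds $1$, the system is infeasible. Otherwise $\nu\le1+\epsilon$.

**Corollary 2.** *Given $E$ such bounds in total, in $\tilde O(E\epsilon^{-5})$ time one can either certify that they cannot be met in any Euclidean space, or find points in $\mathbb R^{O(\epsilon^{-2}\log n)}$ that meet every lower bound and meet every upper bound within a factor $1+\epsilon$.*

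### 3.3 Maximum variance unfolding and fastest mixing

Maximum variance unfolding [22], in the inequality form of [21], maximizes $\sum_v\|x_v-\bar x\|^2$ subject to $\|x_u-x_v\|\le\rho_{uv}$ on the edges. Here $\bar x$ is the centroid. Take $m=1$, and let $Q_1$ consist of rows $1,\dots,n$ of the centering matrix $I-\mathbf 1\mathbf 1^\top/(n+1)$. Then $T_Q=O(n)$, and the optimal variance is $1/\nu^*$.

The matrix inequality in (2) now says that $z_1\le\lambda_2(L_w)$, where $L_w$ is the Laplacian with edge weights $w$. Thus (2) is the problem of the fastest mixing continuous-time Markov process [21].

**Corollary 3.** *On a connected graph with $E$ edges, feasible solutions within a factor $1+\epsilon$ of optimal can be found in $\tilde O(E\epsilon^{-5})$ time for maximum variance unfolding, and for maximizing $\lambda_2(L_w)$ subject to $w\ge0$ and $\sum_e\rho_e^2w_e\le1$.*

### 3.4 Beamforming

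Consider the multicast model of [19] with a separate power limit on each of $n$ antennas. After rescaling, its relaxation maximizes $\min_{i\le m}h_i^*Wh_i$ over Hermitian $W\succeq0$ with $W_{aa}\le2$, for given nonzero $h_i\in\mathbb C^n$.

Write $W=\mathbb E[bb^*]$ for a random complex vector $b$, and let $X$ be the second moment matrix of $(\Re b,\Im b)$. Then $h_i^*Wh_i=\langle Q_iQ_i^\top,X\rangle$, where $Q_i$ has the two columns $(\Re h_i,\Im h_i)$ and $(-\Im h_i,\Re h_i)$. Multiplying $b$ by a uniform random phase shows that the power limits may be replaced by $X_{aa}\le1$ for all $a\le2n$. Up to scaling, this is (1) for a star with center $0$ and unit lengths.

**Corollary 4.** *A feasible solution of the per-antenna beamforming relaxation within a factor $1+\epsilon$ of optimal can be found, in factored form, in $\tilde O(nm\epsilon^{-5})$ time.*

## 4 Computing a relative $\epsilon$-optimal solution

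The algorithm has the following steps.

- In Section 4.1 we construct the new variables.
- In Section 4.2 we reduce the test of a guess $\nu$ to a covering SDP whose only packing constraints are $Z_{aa}\le1$.
- In Sections 4.3 and 4.4 we solve such programs.
- In Section 4.5 we search over $\nu$.

### 4.1 Changing variables

**Lemma 1.** *In $\tilde O(E)$ time, with high probability, one can construct $N_0=\tilde O(n)$ walks $W_a$ in $\mathcal G$ (stored implicitly), positive numbers $\lambda_a\ge\mathrm{length}(W_a)$, and a matrix $R\in\mathbb R^{n\times N_0}$ with $\tilde O(1)$ nonzeros per row, with the following properties. Let $c_a,c_a'$ be the ends of $W_a$, let $R_v$ be row $v$ of $R$, and put $R_0=0$.*

*(i) For every real function $\phi$ on the vertices with $\phi_0=0$, and every $v$,*
$$\phi_v=\sum_aR_{va}\,\frac{\phi_{c_a}-\phi_{c_a'}}{\lambda_a}.$$

*(ii) For a known $\alpha=\tilde O(1)$ with $\alpha\ge1$, every edge satisfies $\|R_u-R_v\|_1\le\alpha\rho_{uv}$.*

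*(iii) Given a weight on each walk, the total weight of the walks through each edge, counted with multiplicity, can be computed for all edges in $\tilde O(E)$ time.*

The proof is in Appendix A. By (i), every 1-Lipschitz function that vanishes at $0$ is the image under $R$ of a point of the cube $[-1,1]^{N_0}$. By (ii), every point of the cube maps to an $\alpha$-Lipschitz function.

### 4.2 Shifting the distance constraints

The following theorem is proved in Sections 4.3 and 4.4.

**Theorem 2.** *Let $A_i=Q_iQ_i^\top$, $i=1,\dots,m$, be $N\times N$ matrices, and let $0<\epsilon<1$. There is a randomized algorithm that runs in $T_Q\,\epsilon^{-5}\,\mathrm{polylog}(Nm/\epsilon)$ time and, with high probability, returns one of the following:*

*(P) a matrix $V$ with $\epsilon^{-2}\mathrm{polylog}(Nm/\epsilon)$ columns such that $Z=VV^\top$ satisfies $Z_{aa}\le1$ for all $a$ and $\langle A_i,Z\rangle\ge1-\epsilon$ for all $i$;*

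*(D) vectors $z,y\ge0$ such that $A(z)\preceq\mathrm{Diag}(y)$ and $\sum_ay_a<\sum_iz_i$.*

**Lemma 2.** *Given $\nu>0$ and $0<\epsilon<1$, in $\tilde O((E+T_Q)\epsilon^{-5})$ time one can find, with high probability, either a feasible solution of (1) of value at most $\nu(1+\epsilon)/(1-\epsilon)$, or a feasible solution of (2) of value $\nu$.*

*Proof.* Duplicate the variables by setting $\bar R=\frac12[R\ \ R]$ and $N=2N_0$. For an edge $e=uv$ put

$$d_e=(\bar R_u-\bar R_v)^\top/\rho_e,\qquad s_e=\|d_e\|_1\le\alpha,\qquad B_e=s_e\,\mathrm{Diag}(|d_e|)-d_ed_e^\top .$$

For every $\xi\in\mathbb R^N$,

$$\xi^\top B_e\xi=\sum_{a<b}|d_{ea}d_{eb}|\,\big(\mathrm{sgn}(d_{ea})\xi_a-\mathrm{sgn}(d_{eb})\xi_b\big)^2 .$$

Hence $B_e\succeq0$, and $B_e$ has an explicit factor with $\tilde O(1)$ nonzeros. Apply Theorem 2, with accuracy $\epsilon'=\epsilon/\alpha^2$, to the matrices

$$\nu\bar R^\top A_i\bar R\quad(i=1,\dots,m),\qquad\quad B_e/(s_e^2-1)\quad(e\text{ with }s_e>1).$$

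Their joint factor can be applied to a vector in $\tilde O(E+T_Q)$ time, which gives the running time.

*Outcome (P).* Let $X=\bar RZ\bar R^\top$, so that $\langle K_e,X\rangle=\rho_e^2\,d_e^\top Zd_e$. All entries of $Z$ lie in $[-1,1]$. So if $s_e\le1$, then $d_e^\top Zd_e\le1$. If $s_e>1$, then

$$d_e^\top Zd_e\le s_e^2-\langle B_e,Z\rangle\le s_e^2-(1-\epsilon')(s_e^2-1)\le1+\epsilon .$$

Also $\langle A_i,\nu X\rangle\ge1-\epsilon$. Thus $\nu X/(1-\epsilon)$ is feasible for (1) with the stated value.

*Outcome (D).* Let $z_i$ and $\zeta_e$ be the multipliers of the two families of matrices. Put $\omega_e=\zeta_e/(s_e^2-1)$ if $s_e>1$, and $\omega_e=\zeta_e=0$ otherwise. Let $f=y-\sum_e\omega_es_e|d_e|$. The two conditions in (D) become

$$\nu\bar R^\top A(z)\bar R\preceq\sum_e\omega_ed_ed_e^\top+\mathrm{Diag}(f),\tag{3}$$

$$\sum_e\omega_e+\sum_af_a=\sum_ay_a-\sum_e\zeta_e<\sum_iz_i.\tag{4}$$

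For $a\le N_0$ let $\bar f_a=f_a+f_{a+N_0}$. A vector of the form $(\xi,-\xi)$ is annihilated by $\bar R$ and by every $d_e^\top$. Testing (3) on such vectors shows that $\bar f\ge0$.

Now take any $\phi\in\mathbb R^n$, with $\phi_0=0$, and put $\xi_a=(\phi_{c_a}-\phi_{c'_a})/\lambda_a$. Lemma 1(i) gives $\bar R(\xi,\xi)=\phi$. The Cauchy–Schwarz inequality along $W_a$ gives

$$\xi_a^2\le\sum_{e\in W_a}\frac{\phi^\top K_e\phi}{\lambda_a\rho_e},$$

where edges are counted with multiplicity. Testing (3) on $(\xi,\xi)$ therefore yields

$$\nu A(z)\preceq\sum_ew_eK_e,\qquad\text{where}\quad w_e=\frac{\omega_e}{\rho_e^2}+\sum_{a:\,e\in W_a}\frac{\bar f_a}{\lambda_a\rho_e}\ge0 .$$

We can compute $w$ by Lemma 1(iii). Since $W_a$ has length at most $\lambda_a$, inequality (4) gives

$$0\le\sum_e\rho_e^2w_e\le\sum_e\omega_e+\sum_a\bar f_a<\sum_iz_i.$$

Hence $(\nu z,w)/\sum_iz_i$ is feasible for (2) and has value $\nu$. ∎

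### 4.3 Solving the diagonally constrained problem

In this section and the next we use the notation of Theorem 2. Set

$$\delta=\epsilon/8,\qquad\beta=1-2\delta\ge3/4,\qquad\Omega=2N/\delta .$$

Choose an integer $L=O(\log(2Nm/\epsilon))$ and an odd integer $p=O(L/\delta)$ such that $e^L\ge12mp\Omega$ and $p\ge2L/\delta$.

For positive vectors $z$ and $y$, let $Y=\mathrm{Diag}(y)$ and define

$$\Gamma=Y^{-1/2}\big[\sqrt{z_1}Q_1\ \cdots\ \sqrt{z_m}Q_m\big],\qquad M=\Gamma\Gamma^\top=Y^{-1/2}A(z)Y^{-1/2},$$

$$Z=Y^{-1/2}M^{p-1}Y^{-1/2},\qquad g_i=\langle A_i,Z\rangle,\qquad r_a=(M^p)_{aa}/y_a .$$

The matrix $Z$ is the current primal candidate, and $g_i$ is its coverage of constraint $i$. The ratios $r_a$ control its diagonal. Indeed, if $y_a\ge1$, then Jensen's inequality gives

$$Z_{aa}=\frac{(M^{p-1})_{aa}}{y_a}\le\frac{(y_ar_a)^{1-1/p}}{y_a}\le\max\{1,r_a\}.\tag{5}$$

Our potential is

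$$\Phi(z,y)=\psi(z,y)+\sum_ay_a-\beta\sum_iz_i,\qquad\text{where}\quad\psi(z,y)=\tfrac1p\mathrm{Tr}\,M^p .$$

Note that $\sum_ay_ar_a=\sum_iz_ig_i=\mathrm{Tr}\,M^p$. Below, products and exponentials of vectors are coordinatewise.

**Lemma 3.** *(i) The function $\psi$ is convex in $(\ln z,\ln y)$, and $\partial\psi/\partial\ln y_a=-y_ar_a$.*

*(ii) For all real vectors $\mu$ and $\gamma$,*
$$\psi(z,ye^\mu)\le\frac1p\sum_ay_ar_ae^{-p\mu_a},\qquad\psi(ze^\gamma,y)\le\frac1p\sum_iz_ig_ie^{p\gamma_i}.$$

*(iii) Let $\mu,\gamma\ge0$. Suppose that $e^{(2p+1)\mu_a}\le r_a$ whenever $\mu_a>0$, and that $e^{(2p+1)\gamma_i}g_i\le\beta$ whenever $\gamma_i>0$. Then $\Phi(ze^\gamma,ye^\mu)\le\Phi(z,y)$.*

*Proof.* (i) A translation of $(\ln z,\ln y)$ replaces $\Gamma$ by $D_1\Gamma D_2$, with $D_1,D_2$ positive and diagonal. By Hölder's inequality,

$$\|D_1\Gamma D_2\|_{(2p)}^{2p}=\mathrm{Tr}\,(\Gamma^\top D_1^2\Gamma D_2^2)^p\le\|\Gamma\|_{(2p)}^p\,\|D_1^2\Gamma D_2^2\|_{(2p)}^p .$$

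The arithmetic-geometric mean inequality now shows that the continuous function $\psi$ is midpoint convex, and hence convex. The formula for the derivative follows from $d\psi=\langle M^{p-1},dM\rangle$.

(ii) For the first bound, apply Fact 1 to $M$ and $D=\mathrm{Diag}(e^{-\mu/2})$. For the second, apply it to $\Gamma^\top\Gamma$ and the diagonal matrix that equals $e^{\gamma_i/2}$ on block $i$. The $i$th diagonal block of $(\Gamma^\top\Gamma)^p=\Gamma^\top M^{p-1}\Gamma$ has trace $z_ig_i$.

(iii) By (i), $\psi(ze^\gamma,ye^\mu)\le\frac12\psi(z,ye^{2\mu})+\frac12\psi(ze^{2\gamma},y)$. So (ii) gives

$$\Phi(ze^\gamma,ye^\mu)\le\sum_ay_a\Big(\frac{r_ae^{-2p\mu_a}}{2p}+e^{\mu_a}\Big)+\sum_iz_i\Big(\frac{g_ie^{2p\gamma_i}}{2p}-\beta e^{\gamma_i}\Big).$$

The right side equals $\Phi(z,y)$ at $\mu=0$, $\gamma=0$. Under the hypotheses, each summand has nonpositive derivative between $0$ and the chosen value of its variable. ∎

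We never form $M$ or $Z$. Call $\tilde g,\tilde r$ *$\sigma$-estimates* if, for all $i$ and $a$,

$$g_i\le\tilde g_i\le(1+\sigma)g_i,\qquad r_a/(1+\sigma)\le\tilde r_a\le r_a .$$

Multiplying $Y^{-1/2}M^{(p-1)/2}$ and $M^{(p-1)/2}\Gamma$ by Gaussian matrices gives sketches of $Z$ and $M^p$. By Fact 2, we therefore obtain $\sigma$-estimates in $\tilde O(T_Q\,p\,\sigma^{-2})$ time. Every sketch uses fresh randomness. We analyze the algorithm on the event that all estimates are correct. The analysis bounds their number by a polynomial, so this event has high probability.

To initialize, use a sketch of $I$ to find numbers $\tau_i$ with $\mathrm{Tr}A_i\le\tau_i\le2\,\mathrm{Tr}A_i$. If some $\tau_i<1/N$, then the $i$th unit vector $z$ and $y=\tau_i\mathbf 1$ satisfy (D), and we stop. Otherwise we run the algorithm in Figure 1.

> **SOLVEDIAGONAL**
>
> Set $y_a\leftarrow1$, $\ z_i\leftarrow1/(m\tau_i)$, $\ T\leftarrow\lceil9pL/\delta\rceil$.
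>
> **For** $t=1,\dots,T$:
> 1. Run BALANCE (Figure 2).
> 2. Let $Z^{(t)}$ denote the current $Z$, and compute $\delta$-estimates $\tilde g,\tilde r$.
> 3. Set $\gamma_i\leftarrow\dfrac{\ln^+(\beta/\max\{\tilde g_i,1/2\})}{2p+1}$ and $\mu_a\leftarrow\dfrac{\ln^+\tilde r_a}{2p+1}$.
> 4. Set $z\leftarrow ze^\gamma$ and $y\leftarrow ye^\mu$.
> 5. **If** $\sum_iz_i\ge\Omega$, **return** $(z,(1+\delta)y)$.
>
> **Return** a sketch of $(1+\delta)^{-3}\,\frac1T\sum_tZ^{(t)}$.

**Fig. 1.** The algorithm for Theorem 2.

> **BALANCE**
>
> Set $\sigma\leftarrow1/(10L)$, $\ \eta\leftarrow\sigma/p$, and $\theta_j\leftarrow2(1+4\sigma)^j$ for $0\le j\le L$.
>
> **For** each stage $j=1,\dots,L$, repeat:
> 1. Compute $\sigma$-estimates $\tilde r$, and set $S\leftarrow\{a:(1+\sigma)\tilde r_a\ge\theta_j\}$.
> 2. **If** $\sum_{a\in S}y_a\tilde r_a\le\frac12e^{L-j}$, end the stage.
> 3. Set $y_a\leftarrow y_ae^\eta$ for all $a\in S$.

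**Fig. 2.** The balancing procedure.

Since $\sigma\le1/10$, we have $(1+4\sigma)(1-2\sigma)\ge1+\sigma$. So in stage $j$,

$$\{a:r_a\ge\theta_j\}\subseteq S\subseteq\{a:(1-2\sigma)r_a\ge\theta_{j-1}\}.\tag{6}$$

In particular, every $a\in S$ has $r_a\ge2\ge e^{(2p+1)\eta}$. Thus every update in either figure satisfies the hypotheses of Lemma 3(iii), and $\Phi$ never increases.

Initially $\mathrm{Tr}\,M\le1$, so $\Phi\le N+1\le2N$ throughout. Also $\sum_iz_i\le N<\Omega$ initially, and one update at most doubles $z$. Hence $\sum_iz_i\le2\Omega$ throughout, and therefore $\psi+\sum_ay_a\le3\Omega$. Writing $z^{0}$ for the initial vector, we conclude that at all times

$$\mathrm{Tr}\,M^p\le e^L,\qquad A(z)\preceq(1+\delta)Y,\qquad1\le y_a\le e^L,\qquad z_i\le e^Lz_i^{0}.\tag{7}$$

The second bound holds because $\lambda_{\max}(M)\le e^{L/p}\le1+\delta$. For the last, the second gives $z_i\mathrm{Tr}A_i\le2\sum_ay_a\le6\Omega$, so $z_i/z_i^0\le12m\Omega$.

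### 4.4 Balancing bounds every diagonal entry

Raising some coordinates of $y$ can increase $r_a$ at other coordinates, so the violations cannot be removed independently. We show instead that the total excess falls geometrically, provided that the threshold is relaxed slightly at each stage.

**Lemma 4.** *BALANCE ends after $O(pL^4)$ steps, and then $r_a\le4$ for every $a$.*

*Proof.* The vector $z$ is fixed during BALANCE. Write $h_a(y)=y_ar_a=(M^p)_{aa}$, and define the excess

$$\Delta_j(y)=\sum_a\big(h_a(y)-\theta_jy_a\big)^+ .$$

At the start, $\Delta_0\le\mathrm{Tr}\,M^p\le e^L$. When stage $j$ ends, the first inclusion in (6) and the stopping rule give

$$\Delta_j\le\sum_{a\in S}h_a\le(1+\sigma)\sum_{a\in S}y_a\tilde r_a\le e^{L-j}.\tag{8}$$

We now bound the length of stage $j$. Suppose that it makes at least $k$ updates. Let $y^0,\dots,y^k$ be its iterates and $S_0,\dots,S_{k-1}$ its sets, and put $H_t=\sum_{a\in S_t}h_a(y^t)$. Since $(1-e^{-p\eta})/p\ge(1-\sigma)\eta$, Lemma 3(ii) gives

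$$\psi(z,y^t)-\psi(z,y^{t+1})\ge(1-\sigma)\eta H_t .$$

On the other hand, Lemma 3(i) bounds the total decrease using only the gradient at $y^0$:

$$\psi(z,y^0)-\psi(z,y^k)\le\eta\sum_{t<k}\sum_{a\in S_t}h_a(y^0).$$

Let $\kappa_a=(h_a(y^0)-\theta_{j-1}y_a^0)^+$. For $a\in S_t$, the second inclusion in (6) and $y_a^0\le y_a^t$ imply

$$h_a(y^0)\le\theta_{j-1}y_a^t+\kappa_a\le(1-2\sigma)h_a(y^t)+\kappa_a .$$

By (7), each coordinate belongs to at most $L/\eta$ of the sets $S_t$. Combining the last three displays, we obtain

$$\sigma\sum_{t<k}H_t\le\frac L\eta\sum_a\kappa_a=\frac L\eta\,\Delta_{j-1}(y^0)\le\frac L\eta\,e^{L-j+1}.$$

An update is made only if $H_t>\frac12e^{L-j}$. Hence $k\le2eL/(\sigma\eta)=O(pL^3)$, and there are $L$ stages.

After the last stage, (8) gives $\Delta_L\le1$. Since $y_a\ge1$, it follows that $r_a\le\theta_L+1\le2e^{0.4}+1\le4$. ∎

*Proof of Theorem 2.* Suppose the algorithm returns in step 5. Then $2N\le\delta\sum_iz_i$, so $\Phi\le2N$ gives $\sum_ay_a\le(1-\delta)\sum_iz_i$. Together with (7), this shows that $(z,(1+\delta)y)$ satisfies (D).

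Suppose instead that all $T$ iterations are completed, and write $\mathrm{avg}$ for the average over them. The vectors $z$ and $y$ never decrease. So by (7), each $\gamma_i$ and each $\mu_a$ sums to at most $L$ over the iterations. Since $(2p+1)L/T\le\delta/3$,

$$\mathrm{avg}\ \ln^+\frac\beta{\max\{\tilde g_i,1/2\}}\le\frac\delta3,\qquad\mathrm{avg}\ \ln^+\tilde r_a\le\frac\delta3 .\tag{9}$$

For $x\ge0$ and $3/4\le\beta\le1$ we have

$$\ln^+\frac{\beta}{\max\{x,1/2\}}\ge\big(\beta-\max\{x,1/2\}\big)^+\ge\frac{(\beta-x)^+}3.$$

Thus $\mathrm{avg}\,\tilde g_i\ge\beta-\delta$. For $0\le x\le4$ we have $\max\{1,x\}\le1+3\ln^+x$. By Lemma 4 this applies to every $\tilde r_a$, so $\mathrm{avg}\max\{1,\tilde r_a\}\le1+\delta$. Using (5), we conclude that $\bar Z=\mathrm{avg}\,Z^{(t)}$ satisfies

$$\langle A_i,\bar Z\rangle\ge\frac{1-3\delta}{1+\delta},\qquad\bar Z_{aa}\le(1+\delta)^2 .$$

Let $V^{(t)}$ be independent sketches of the $Z^{(t)}$ with $\tilde O(\delta^{-2})$ columns, not used elsewhere in the algorithm. Then $V=(1+\delta)^{-3/2}T^{-1/2}\sum_tV^{(t)}$ is the sketch to be returned. By Fact 2, with high probability $(VV^\top)_{aa}\le1$ for all $a$, and for all $i$,

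$$\langle A_i,VV^\top\rangle\ge\frac{(1-3\delta)(1-\delta)}{(1+\delta)^4}\ge1-8\delta=1-\epsilon .$$

This is (P).

There are $\tilde O(\epsilon^{-2})$ iterations. In each, BALANCE computes $\tilde O(p)$ sets of estimates at a cost of $\tilde O(T_Q\,p)$ each. The $\delta$-estimates and the sketch $V^{(t)}$ cost $\tilde O(T_Q\,p\,\delta^{-2})$. The total is $\tilde O(T_Q\epsilon^{-5})$, and the hidden factors depend only on $\log(Nm/\epsilon)$. ∎

### 4.5 Bisection on the objective value

*Proof of Theorem 1.* Let $\tau=\min_i\mathrm{Tr}A_i$, which we can estimate within a factor $2$ by Fact 2. The matrix $I/\tau$ is feasible for (1) with value $2/\tau$. Conversely, a feasible solution of value $\nu$ has $\|x_v\|^2\le\nu n^2U^2$ for all $v$, and so $1\le\tau\,\mathrm{Tr}X\le\tau\nu n^3U^2$. Therefore

$$\frac1{n^3U^2\tau}\le\nu^*\le\frac2\tau .$$

Use Lemma 2 with accuracy $\epsilon_0=\epsilon/10$. A guess below $\nu^*/2$ must produce a dual solution, and a guess above $\nu^*$ must produce a primal solution. Starting from two such guesses, bisect on $\ln\nu$. After $\tilde O(1)$ calls we have a dual solution of some value $\nu_1$, and a primal solution of value at most $\nu_1(1+\epsilon_0)^2/(1-\epsilon_0)$.

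The primal solution is given by a factor with $\tilde O(\epsilon^{-2})$ columns. In $\tilde O(n\epsilon^{-4})$ time, replace it by a sketch $V$ with $O(\epsilon^{-2}\log(n+m))$ columns. By Fact 2, this changes every constraint value by a factor in $[1-\epsilon_0,1+\epsilon_0]$. Finally, compute $Q^\top V$, scale $V$ so that $\min_i\langle A_i,VV^\top\rangle=1$, and set $\nu=\max_e\langle K_e,VV^\top\rangle/\rho_e^2$. The result is feasible, and

$$\nu\le\frac{(1+\epsilon_0)^3}{(1-\epsilon_0)^2}\,\nu_1\le(1+\epsilon)\nu_1 .$$

This completes the proof. ∎

The columns of a sketch can be processed in parallel. So, after the construction in Lemma 1, the algorithm needs only $\tilde O(T\cdot p\cdot p)=\tilde O(\epsilon^{-4})$ sequential rounds of matrix-vector products and coordinatewise operations. In Corollary 1 all distances are given, and the formulas of Appendix A can be evaluated directly with $\tilde O(n^2)$ work and $\tilde O(1)$ depth. This proves the depth bound stated there.

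## A Proof of Lemma 1

Let $\mathrm{dist}$ be the shortest path metric of $\mathcal G$. Put $J=\lceil\log_2(nU)\rceil+1$ and $\Lambda=\lceil C\log(2nmU)\rceil$, where $C$ is a sufficiently large constant.

**Partitions of unity.** For each level $j=0,\dots,J$ and each vertex $v$, we construct a probability vector $\pi^j(v)=(\pi^j_c(v))_c$, indexed by the vertices, such that:

(a) $\pi^j(v)$ has at most $\Lambda$ nonzero entries;

(b) $\pi^j_c(v)>0$ implies $\mathrm{dist}(c,v)\le\Lambda2^j$;

(c) $\|\pi^j(u)-\pi^j(v)\|_1\le8\Lambda\,2^{-j}\,\mathrm{dist}(u,v)$.

Let $\pi^0(v)$ be the point mass at $v$, and let $\pi^J(v)$ be the point mass at $0$. These satisfy (a)–(c), because nonzero distances lie in $[1,nU]$.

For $0<j<J$ we use exponential shifts, as in [13]. Put $t=2^j$, and draw independent exponential random variables $\chi_c$ with mean $t$. Define

$$b_c(v)=\chi_c-\mathrm{dist}(c,v),\qquad b(v)=\max_cb_c(v),\qquad q_c(v)=\big(t+b_c(v)-b(v)\big)^+,$$

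and let $\pi^j(v)=q(v)/\|q(v)\|_1$.

For (a), fix $v$. We may assume that there are more than $\Lambda$ vertices. Condition on the $(\Lambda+1)$st largest value $\theta$ among the $b_c(v)$, and on the set of the $\Lambda$ centers with larger values. These $\Lambda$ values remain independent. By the memoryless property, each is below $\theta+t$ with probability at most $1-1/e$. Property (a) can fail at $v$ only if all of them are, which has probability at most $(1-1/e)^\Lambda$.

For (b), with high probability $\chi_c\le(\Lambda-1)t$ for all $c$. Also $b(v)\ge\chi_v\ge0$. So $q_c(v)>0$ implies $\mathrm{dist}(c,v)<t+\chi_c\le\Lambda t$.

For (c), each $q_c$ is 2-Lipschitz, so (a) gives $\|q(u)-q(v)\|_1\le4\Lambda\,\mathrm{dist}(u,v)$. Since $\|q(v)\|_1\ge t$, normalizing multiplies this bound by at most $2/t$.

**Computing the partitions.** One run of Dijkstra's algorithm, with initial labels $-\chi_c$, computes $b$. Suppose $q_c(v)>0$ and $u$ lies on a shortest path from $c$ to $v$. Then $b_c(u)=b_c(v)+\mathrm{dist}(u,v)$ and $b(u)\le b(v)+\mathrm{dist}(u,v)$, so $q_c(u)>0$.

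Hence a Dijkstra search from $c$ that expands only vertices with $q_c>0$ finds the support of $q_c$ and a shortest path tree on it. By (a), each vertex is expanded in at most $\Lambda$ searches per level. Level $J$ uses a single shortest path tree from $0$. The total time is $\tilde O(E)$.

**The matrix $R$.** As in [17], we pair consecutive levels. The columns are indexed by the triples $a=(j,c,c')$, with $0\le j<J$, for which some vertex $v$ has $\pi_c^j(v)\pi_{c'}^{j+1}(v)>0$. There are at most $(n+1)J\Lambda^2$ of them.

For each triple, choose one such $v$, and let $W_a$ go from $c$ to $v$ and then to $c'$ in the two shortest path trees. By (b), its length is at most $\lambda_a:=3\Lambda2^j$. For every vertex $v$, define

$$\hat R_{va}=\lambda_a\,\pi_c^j(v)\,\pi_{c'}^{j+1}(v),\qquad R_v=\hat R_v-\hat R_0 .$$

Each row of $R$ has at most $2J\Lambda^2$ nonzeros.

To prove (i), put $\phi^j(v)=\sum_c\pi_c^j(v)\phi_c$. Then

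$$\sum_a\hat R_{va}\frac{\phi_{c_a}-\phi_{c'_a}}{\lambda_a}=\sum_{j<J}\big(\phi^j(v)-\phi^{j+1}(v)\big)=\phi_v-\phi_0=\phi_v .$$

Subtracting the same identity for $v=0$ gives (i).

To prove (ii), recall that the $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. So by (c), level $j$ contributes at most

$$3\Lambda2^j\big(8\Lambda2^{-j}+8\Lambda2^{-j-1}\big)\,\mathrm{dist}(u,v)\le36\Lambda^2\rho_{uv}$$

to $\|R_u-R_v\|_1$. Thus (ii) holds with $\alpha=36J\Lambda^2$.

To prove (iii), note that every walk consists of two paths from roots of the stored trees, and that these trees have total size $\tilde O(n)$. Place the weight of each path at its lower end, and compute subtree sums. ∎
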